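# Globally Optimal Federated Reinforcement Learning across Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning (FRL), $N$ agents with different environments look for one policy with the best average return. Existing guarantees stop at a stationary point, or at an error floor that grows with the heterogeneity. General planners avoid both, but take time exponential in $N$ or in the horizon $H$. We remove the floor and locate the heterogeneity at which this becomes intractable.

Suppose the transition kernels are within $\chi^2$-divergence $O(1/H)$ of a common kernel. This allows relative changes of order $1/\sqrt H$ in every transition probability. We prove that, to any fixed accuracy, polylogarithmically many random agents determine the average return of *every* history-dependent policy. This holds for all $N$, all $H$ and arbitrary rewards. For each fixed $\epsilon$, it yields a globally $\epsilon$-optimal policy in quasi-polynomial time.

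If the transition probabilities lie in known intervals of total width $O(1/H)$, the time is polynomial, one communication round suffices, and the sample complexity has a linear speedup. Both scales are sharp: enlarging either by a factor $H^\delta$ makes the problem NP-hard.

## Introduction

In a single Markov decision process (MDP), alternating policy evaluation with policy improvement leads to a globally optimal policy. That policy needs only the current state, and it can be computed in polynomial time.

These facts fail when one policy must serve several environments. Zhu and Gong (2025) formulate this task through the *mixture environment*: one agent's MDP is drawn at random and kept for the whole trajectory. Their goal is an optimal policy for this mixture. Their single-loop federated actor-critic reaches a neighborhood of a stationary point, and the size of the neighborhood depends on the heterogeneity. Other methods reach exact stationary points (Wang et al. 2024), or near-optimal policies up to a heterogeneity floor (Labbi et al. 2026).

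This paper asks when the optimum itself can be approached efficiently, to any prescribed accuracy and for any number of agents. We compare against the best of all policies, including those that use the entire history. This benchmark dominates every parameterized class of shared policies.

| Reference | Guarantee | Floor | Heterogeneity | Cost |
|---|---|---|---|---|
| Zhu and Gong (2025) | stationary | yes | bounded | polynomial in $1/\epsilon$ |
| Wang et al. (2024) | stationary | no | arbitrary | polynomial in $1/\epsilon$ |
| Labbi et al. (2026) | global | yes | bounded | polynomial in $1/\epsilon$ |
| Lovejoy (1991) | global | no | arbitrary | exponential in $N$ |
| Kearns et al. (2002) | global | no | arbitrary | exponential in $H$ |
| Theorem 1 | global | no | $\chi^2=O(1/H)$ | quasi-polynomial, independent of $N$ |
| Theorem 2 | global | no | width $O(1/H)$ | polynomial, linear speedup |

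*Table 1: Guarantees for the mixture environment. The last two rows are for fixed $\epsilon$.*

There are two obstacles. First, the heterogeneity we allow is large enough to matter: a policy can learn about its environment during one trajectory, and every memoryless policy can be suboptimal by a constant. Second, what the policy learns is a posterior over $N$ environments. Subsampling the agents would reduce its dimension, but there are doubly exponentially many policies in the horizon, so a planner could overfit the sample.

We make three contributions.

- **A uniform sampling bound.** Polylogarithmically many agents evaluate all policies at once (Proposition 1). This gives global optimality in quasi-polynomial time (Theorem 1).
- **Polynomial time with linear speedup.** Under interval heterogeneity, a near-optimal policy needs to remember only the time and a constant number of randomly chosen past transitions. The agents can learn it in one round (Theorem 2).
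- **Lower bounds.** Above these scales, exponentially many agents are needed and planning is NP-hard. Under the exponential time hypothesis, a total variation bound of $O(1/H)$ alone does not permit polynomial time (Theorem 3).

## Related Works

**Federated reinforcement learning.** Jin et al. (2022), Wang et al. (2023) and Zhang et al. (2024) analyze heterogeneous environments through an averaged MDP, and their bounds contain a heterogeneity term. Labbi et al. (2026) prove global convergence of softmax policy gradient above such a term. They also show that the best shared policy may have to be stochastic or non-stationary. Wang, Yang, and Su (2026) train a separate policy for each agent, which is a different objective.

**Planning across multiple environments.** The mixture environment is also called a multi-environment MDP (Raskin and Sankur 2014), a multi-model MDP (Steimle et al. 2021), or a latent MDP (Kwon et al. 2021). Exact planning is PSPACE-hard (Steimle et al. 2021). Bordais and Raskin (2026) approximate its value for parity objectives, in polynomial space when probabilities are written in unary. Other positive results assume that observations are *informative* about the hidden variable (Golowich et al. 2023; Chen et al. 2024). We treat weakly informative observations. We know of no earlier approximation scheme in this regime that avoids exponential dependence on both $N$ and $H$.

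**Generalization across environments.** Tamar et al. (2022) bound the number of training environments for a regularized learner by a stability argument. Rimon et al. (2022) use density estimation, at a cost exponential in the dimension of the family. Proposition 1 is uniform over policies and places no restriction on that dimension.

**Tools.** Proposition 1 is inspired by Fourier growth bounds for decision trees (Tal 2020; Sherstov et al. 2021). It uses the calculus of smooth norms of Juditsky and Nemirovski (2008). The grid planner is that of Lovejoy (1991) and Pineau et al. (2003), which Kwon et al. (2021) applied to latent MDPs. Theorem 2 draws on kernel splitting (Nummelin 1978), Maurey's sampling argument (Pisier 1981), and moment estimation for latent models (Kwon et al. 2023).

## Preliminaries

### MDP in Heterogeneous Environments

The agents share a finite state set $S$, a finite action set $A$, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. Write
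$$x=(s,a),\qquad n=|S||A|,\qquad H=\frac1{1-\gamma},\qquad p=\max\{2,\ln n\}.$$
Agent $i$ has a kernel $P_i(s'\mid x)$ and a reward $r_i(x)\in[0,1]$. Rewards may differ arbitrarily between agents. For a transition $z=(x,s')$ we abbreviate $P_i(z)=P_i(s'\mid x)$.

During training, agent $i$ can call a simulator at any $x$. The call returns $r_i(x)$ and an independent draw from $P_i(\cdot\mid x)$. If the uniform policy induces an irreducible chain, a call can be emulated on a single trajectory by waiting for the next visit to $x$.

### Optimal Policy for Mixture Environment

A policy chooses each action from the past states, the past actions and its own random coins. It is not told the index $i$. Any reward signal that it should observe is included in the state. Define
$$J_i(\pi)=(1-\gamma)\,\mathbb E_i^\pi\sum_{t\ge0}\gamma^t r_i(x_t),\qquad J(\pi)=\frac1N\sum_{i=1}^N J_i(\pi),\qquad J^*=\sup_\pi J(\pi).$$
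The *error* of $\pi$ is $J^*-J(\pi)$. Throughout, $\epsilon\in(0,1/2]$, and $\odot$ is the coordinatewise product.

## Federated Actor-Critic with Memory

Both algorithms make one backward pass in which a greedy actor update alternates with a critic backup. They differ in the memory given to the policy. After $T$ steps, either output policy acts arbitrarily.

**Sampling the agents.** The first algorithm consults $m$ agents, each of which keeps its own critic. The memory is a point of the grid $\mathcal B$ of probability vectors in $\mathbb R^m$ whose entries are multiples of $1/K$.

> **Algorithm 1: Sampled Federated Actor-Critic** (inputs $m,M,T,K$)
>
> 1. Draw agents $i_1,\dots,i_m$ independently and uniformly. Agent $i_l$ forms an empirical kernel $\hat P_l$ from $M$ calls at each $x$. Set $v_{0,l}=0$.
> 2. For $h=1,\dots,T$ and each $(s,b)\in S\times\mathcal B$:
>    - *Actor.* Store an action $a$ and a map $\sigma:S\to\mathcal B$ that maximize $\sum_l b_lQ_l(a,\sigma)$, where
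>    $$Q_l(a,\sigma)=(1-\gamma)r_{i_l}(s,a)+\gamma\sum_{s'}\hat P_l(s'\mid s,a)\,v_{h-1,l}(s',\sigma(s')).$$
>    - *Critics.* Set $v_{h,l}(s,b)=Q_l(a,\sigma)$ for each $l$.
> 3. Output the following policy. Start at $(T,s_0,b)$, where $b$ maximizes $\sum_l v_{T,l}(s_0,b)$. At $(h,s,b)$, play the stored action, observe $s'$, and move to $(h-1,s',\sigma(s'))$.

For each action, the maximization over $\sigma$ separates across $s'$.

**Sampling the history.** The second algorithm uses known bounds $0\le\underline P\le P_i\le\overline P\le1$. For a parameter $L\ge2$, put
$$q(z)=\min\Big\{1,\;L\Big(1-\frac{\underline P(z)}{\overline P(z)}\Big)\Big\},\qquad U(z)=(1-q(z))\,\overline P(z),$$
with $q(z)=1$ if $\overline P(z)=0$. Then $0\le U\le\underline P$.

The memory is a *buffer* $\mathbf z$, that is, a list of at most $B$ transitions. Let $\mathcal I$ be the set of pairs $(\mathbf z,x)$. The server needs only the averages
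$$R(\mathbf z,x)=\frac1N\sum_{i=1}^N r_i(x)\prod_{z\in\mathbf z}\big(P_i(z)-U(z)\big).\tag{1}$$

> **Algorithm 2: Buffered Federated Actor-Critic** (inputs $L,B,M,T$)
>
> 1. Each agent $i$ makes $M$ independent probes. A probe picks $(\mathbf z,x)\in\mathcal I$ uniformly. For each entry $z_j=(x_j,s_j')$ of $\mathbf z$, it draws an independent $y_j\sim P_i(\cdot\mid x_j)$. It returns the vector in $\mathbb R^{\mathcal I}$ that is zero except at $(\mathbf z,x)$, where it equals
> $$|\mathcal I|\;r_i(x)\prod_j\big(\mathbf 1\{y_j=s_j'\}-U(z_j)\big).$$
> 2. The server averages the $NM$ probes to obtain $\hat R$. Set $V_0=0$, and let every $V_h$ be zero on lists longer than $B$.
> 3. For $h=1,\dots,T$:
>    - *Critic.* With $\mathbf z+z$ denoting appending, set
>    $$Q_h(\mathbf z,x)=(1-\gamma)\hat R(\mathbf z,x)+\gamma\sum_{s'}\Big[U(x,s')V_{h-1}(\mathbf z,s')+V_{h-1}\big(\mathbf z+(x,s'),s'\big)\Big].$$
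>    - *Actor.* Set $V_h(\mathbf z,s)=\max_aQ_h(\mathbf z,(s,a))$ and store a maximizer.
> 4. Output the following policy. Start with an empty buffer. At time $t$, play the maximizer stored for $(T-t,\mathbf z,s_t)$. Append the observed transition $z$ with probability $q(z)$. If the buffer overflows, act arbitrarily from then on.

## Convergence Analysis

Each upper bound uses one of two assumptions.

**Assumption 1** ($\chi^2$ heterogeneity). *The agents can be divided into $G$ groups. Each group has a reference kernel $P_0$ such that, for every agent $i$ in the group and every $x$, we have $P_i(\cdot\mid x)\ll P_0(\cdot\mid x)$ and*
$$\sum_{s'}\frac{(P_i(s'\mid x)-P_0(s'\mid x))^2}{P_0(s'\mid x)}\le\kappa^2 .$$
*Put $\lambda=\kappa^2H$.*

The groups and the reference kernels need not be known. Different groups may be arbitrarily far apart. The relative condition $|P_i-P_j|\le\kappa P_j$ of Wang et al. (2023) gives Assumption 1 with $G=1$.

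**Assumption 2** (Interval heterogeneity). *Bounds $\underline P\le P_i\le\overline P$ are known, and $\sum_{s'}(\overline P-\underline P)(x,s')\le\zeta$ for every $x$. Put $\mu=\zeta H$.*

For example, suppose the kernels are pairwise within total variation $\tau$, and each $x$ has at most $c$ possible successors across all agents. Then such bounds exist with $\zeta\le c\tau$.

Assumption 2 implies Assumption 1 with $G=1$ and $\lambda=\mu$. Indeed, normalizing $\overline P$ gives a kernel $P_0$ with $P_i\le(1+\zeta)P_0$, so $\sum_{s'}P_i^2/P_0-1\le\zeta$.

The first result concerns policy evaluation.

**Proposition 1.** *Let Assumption 1 hold, and draw $i_1,\dots,i_m$ independently and uniformly. For integers $T\ge1$ and $k\ge0$, with $\Lambda=\kappa^2T$,*
$$\mathbb E\sup_\pi\Big|J(\pi)-\frac1m\sum_{l=1}^mJ_{i_l}(\pi)\Big|\le\gamma^T+2^{1-k}e^{2\Lambda}+2e\sqrt{\frac{Gp}{m}}\sum_{j=0}^k\sqrt{j+1}\,(e^2p\Lambda)^{j/2}.$$

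**Remark 1.** The supremum ranges over all history-dependent policies. The number of agents does not appear, and the size of the MDP enters only through $p$. The proof also applies to non-uniform weights on the agents, if they are sampled with those weights.

**Theorem 1.** *Let Assumption 1 hold. Set*
$$T=\lceil H\ln(12/\epsilon)\rceil,\qquad \Lambda=\kappa^2T,\qquad k=\lceil3\Lambda+\log_2(24/\epsilon)\rceil,$$
$$m=\big\lceil(24e/\epsilon)^2\,Gp\,(k+1)^3\max\{1,e^2p\Lambda\}^k\big\rceil,$$
$$M=\lceil32H^2(|S|+\ln n)/\epsilon^2\rceil,\qquad K=\lceil6mT/\epsilon\rceil.$$
*Then Algorithm 1 outputs a policy $\hat\pi$ with $\mathbb E[J^*-J(\hat\pi)]\le\epsilon$. It uses $mnM$ simulator calls and $\mathrm{poly}(n)\,(mH/\epsilon)^{O(m)}$ arithmetic operations.*

**Remark 2.** Here $k=O((1+\lambda)\log(1/\epsilon))$ and $m=G(kp)^{O(k)}$. For fixed $\lambda$ and $\epsilon$, the algorithm therefore consults $G\cdot\mathrm{polylog}(n)$ agents, whatever $N$ and $H$ are. Its time is quasi-polynomial in $nH$ whenever $G$ is polylogarithmic. The accuracy $\epsilon$ can be chosen independently of $\lambda$, so there is no floor.

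**Theorem 2.** *Let Assumption 2 hold. Set*
$$L=2+16\mu/\epsilon^2,\qquad B=\lceil(1+L\mu)\ln(4/\epsilon)\rceil,\qquad T=\lceil H\ln(4/\epsilon)\rceil,$$
$$M_0=\big(8|\mathcal I|(1+H|S|)^B/\epsilon\big)^2,\qquad M=\lceil M_0/N\rceil.$$
*Then Algorithm 2 outputs a policy $\hat\pi$ with $\mathbb E[J^*-J(\hat\pi)]\le\epsilon$, after one communication round. Each agent makes at most $(B+1)(1+M_0/N)$ simulator calls. Both $M_0$ and the number of server operations after aggregation are $(nH/\epsilon)^{O(B)}$.*

**Remark 3.** The buffer length is $B=O((1+\mu^2/\epsilon^2)\log(1/\epsilon))$. For fixed $\mu$ and $\epsilon$ the cost is polynomial, and the linear speedup continues until each agent makes a constant number of calls.

If the intervals are unknown, each agent can first estimate all its transition probabilities within $1/(H|S|)$, with high probability. The server takes the coordinatewise extremes and widens them by that amount. This increases $\mu$ by at most $4$. The extra round has polynomial cost but no speedup.

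For the lower bounds, call an algorithm *accurate* if, given all the environments explicitly, it outputs a policy with expected error at most $1/10$. Its running time includes executing that policy for $\lceil5H\rceil$ steps. ETH and Gap-ETH denote the exponential time hypothesis and its gap version, both for randomized algorithms.

**Theorem 3.** *The instances in (a) and (b) satisfy Assumption 2, and hence Assumption 1 with $G=1$ and $\lambda=\mu$.*

*(a) Let $d\ge2$ be an integer and $H\ge4d$. There is a family of instances with $2^d$ agents, $O(d)$ states, two actions and $\mu=8d$, such that every algorithm that consults at most half of the agents has expected error at least $3/16$ on some member. On one member, every memoryless policy has error at least $3/8$.*

*(b) For every fixed $\delta>0$, it is NP-hard to distinguish $J^*\ge0.98$ from $J^*\le0.64$ on instances with $\mu\le H^\delta$, a common reward function, and $H$ written in unary. Under Gap-ETH, no accurate algorithm runs in time $f(\mu)(NnH)^{o(\mu)}$ for any function $f$.*

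*(c) Under ETH, no accurate algorithm runs in time polynomial in $NnH$ on all instances whose kernels are pairwise within total variation $400/H$ at every $x$.*

**Remark 4.** By (a), the floor for memoryless policies is real at constant $\lambda$, and the number of agents must grow exponentially in $\lambda$. By (b), the exponents in $\kappa=O(H^{-1/2})$ and $\zeta=O(H^{-1})$ cannot be improved unless NP has randomized quasi-polynomial algorithms. By (c), total variation cannot replace interval width in Theorem 2, under ETH.

### Proof Sketch

**Low-degree expansion.** Let $w$ be the empirical weights on the agents minus the true weights. We write $\sum_iw_iJ_i(\pi)$ as an expectation under the reference kernel and expand the likelihood ratios by degree. Terms of degree above $k$ are small for each agent separately.

**Control of adaptivity.** The remaining terms are martingales whose increments the policy chooses. We bound them in nested seminorms. Each level takes a smooth maximum over the policy's choice of $x$ and a mean square over the next state. The loss is of order $\log n$ per degree, regardless of the number of time steps. The resulting bound does not involve $\pi$, so no union bound over policies is needed.

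**Marked transitions.** For Theorem 2, imagine that the environment marks some transitions, so that each unmarked transition has the same probability $U(z)$ for every agent. The marked transitions are then a sufficient statistic, and there are few of them. We choose $U$ so that the policy can imitate these marks closely with its own coins.

## Conclusion

At the scales of Theorems 1 and 2, heterogeneity raises the cost of learning a shared policy but does not limit its accuracy. At polynomially larger scales the problem is NP-hard.

The results are for finite MDPs and produce policies with memory. Their exponents are too large for practical use. Two questions remain open: whether Assumption 1 with constant $\lambda$ and $G$ permits polynomial time, and whether total variation $O(1/H)$ alone permits quasi-polynomial time.

## Supplementary Materials

### Key Lemmas

Let $\beta\ge1$. Call a seminorm on a finite-dimensional space *$\beta$-smooth* if the following holds for all $u,v$. The function $f(t)=\|u+tv\|^2$ is $C^1$, it is $C^2$ outside a finite set, and $f''\le2\beta\|v\|^2$ outside that set.

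The first lemma is known for norms (Juditsky and Nemirovski 2008). We include a proof that covers seminorms.

**Lemma 1.**

*(i) If $\|\cdot\|$ is $\beta$-smooth, $u$ is fixed and $\mathbb EY=0$, then $\mathbb E\|u+Y\|^2\le\|u\|^2+\beta\,\mathbb E\|Y\|^2$.*

*(ii) Composing with a linear map preserves $\beta$-smoothness. So does taking the square root of a finite nonnegative combination of squared $\beta$-smooth seminorms.*

*(iii) If finitely many seminorms $\|\cdot\|_x$ are $\beta$-smooth, then $\|u\|=(\sum_x\|u\|_x^p)^{1/p}$ is $(\beta+p-2)$-smooth.*

*Proof.* (i) The bound on $f''$ gives $\|u+v\|^2\le\|u\|^2+f'(0)+\beta\|v\|^2$. A convex function with two-sided directional derivatives is differentiable, so $f'(0)$ is linear in $v$. Put $v=Y$ and take expectations.

(ii) This is immediate from the definition.

(iii) Put $f_x(t)=\|u+tv\|_x^2$, $\Sigma=\sum_xf_x^{p/2}$ and $F=\Sigma^{2/p}$. If $F(t_0)=0$ for some $t_0$, then $F(t)=(t-t_0)^2\|v\|^2$ and the claim holds.

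Otherwise $F$ is $C^1$. Discard the $f_x$ that vanish identically. Each remaining $f_x$ has at most one zero, so $F$ is $C^2$ outside a finite set. There,
$$F''\le\Sigma^{2/p-1}\sum_x\Big[f_x^{p/2-1}f_x''+\big(\tfrac p2-1\big)f_x^{p/2-2}(f_x')^2\Big]\le2(\beta+p-2)\,\Sigma^{2/p-1}\sum_xf_x^{p/2-1}\|v\|_x^2 .$$
The first inequality drops a nonpositive multiple of $(\Sigma')^2$. The second uses $(f_x')^2\le4f_x\|v\|_x^2$. By Hölder's inequality, the last sum is at most $\Sigma^{1-2/p}\|v\|^2$. ∎

Fix one group with reference kernel $P_0$, and index vectors by the agents in that group. Let $r(x)=(r_i(x))_i$ and
$$\xi_i(x,s')=\frac{P_i(s'\mid x)}{P_0(s'\mid x)}-1,$$
with $\xi_i=0$ where $P_0=0$. Under $s'\sim P_0(\cdot\mid x)$, each $\xi_i$ has mean zero and second moment at most $\kappa^2$. Define
$$\|u\|_{(0)}=\Big(\sum_x|\langle u,r(x)\rangle|^p\Big)^{1/p},$$
$$\|u\|_{(l+1)}=\Big(\sum_x\big(\mathbb E_{s'\sim P_0(\cdot\mid x)}\|u\odot\xi(x,s')\|_{(l)}^2\big)^{p/2}\Big)^{1/p}.$$

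The absolute value of a linear form is $1$-smooth. By Lemma 1, $\|\cdot\|_{(l)}$ is therefore $\beta_l$-smooth with $\beta_l=(l+1)p$. Since $n^{1/p}\le e$, induction on $l$ shows that each coordinate vector $\mathbf e_i$ satisfies
$$\|\mathbf e_i\|_{(l)}\le e^{l+1}\kappa^l.\tag{2}$$

Let $\mathbb E_0$ denote expectation when a policy $\pi$ runs under $P_0$. Write $\xi_t=\xi(x_t,s_{t+1})$. Define random vectors by $\Phi_t^0=\mathbf 1$ and, for $j\ge1$,
$$\Phi_0^j=0,\qquad \Phi_{t+1}^j=\Phi_t^j+\Phi_t^{j-1}\odot\xi_t .$$
Thus $\Phi_t^j$ is the coordinatewise elementary symmetric polynomial of degree $j$ in $\xi_0,\dots,\xi_{t-1}$. The likelihood ratio of the first $t$ transitions is $\prod_{u<t}(1+\xi_u(i))=\sum_j\Phi_t^j(i)$. Hence
$$\mathbb E_i^\pi r_i(x_t)=\sum_{j\ge0}\mathbb E_0\big[\Phi_t^j(i)\,r_i(x_t)\big].\tag{3}$$

**Lemma 2.** *For every policy, every fixed vector $w$, and all $j,l,t\ge0$,*
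$$\mathbb E_0\|w\odot\Phi_t^j\|_{(l)}^2\le\beta_l\beta_{l+1}\cdots\beta_{l+j-1}\binom tj\|w\|_{(l+j)}^2,\qquad \mathbb E_0\,\Phi_t^j(i)^2\le\binom tj\kappa^{2j}.$$

*Proof.* Both claims hold when $j=0$ or $t=0$. We use induction on $t$, for all $j$ and $l$ together.

Condition on the history through $x_t$. The increment $w\odot\Phi_t^{j-1}\odot\xi_t$ has mean zero. Whatever $x_t$ is, the conditional mean square of the increment in $\|\cdot\|_{(l)}$ is at most $\|w\odot\Phi_t^{j-1}\|_{(l+1)}^2$, by the definition of $\|\cdot\|_{(l+1)}$. Lemma 1(i) gives
$$\mathbb E_0\|w\odot\Phi_{t+1}^j\|_{(l)}^2\le\mathbb E_0\|w\odot\Phi_t^j\|_{(l)}^2+\beta_l\,\mathbb E_0\|w\odot\Phi_t^{j-1}\|_{(l+1)}^2 .$$
In the same way,
$$\mathbb E_0\Phi_{t+1}^j(i)^2\le\mathbb E_0\Phi_t^j(i)^2+\kappa^2\,\mathbb E_0\Phi_t^{j-1}(i)^2.$$
Pascal's identity completes both inductions. ∎

### Proof of Proposition 1

Let $w=\frac1m\sum_l\mathbf e_{i_l}-\frac1N\mathbf 1$, and let $w^g$ be its restriction to group $g$. Fix the sample, a policy and a time $t<T$. We apply (3) within each group, using that group's seminorms.

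**High degrees.** By Lemma 2 and the Cauchy–Schwarz inequality,
$$\big|\mathbb E_0[\Phi_t^j(i)r_i(x_t)]\big|\le\sqrt{\Lambda^j/j!}=2^{-j}\sqrt{(4\Lambda)^j/j!}\le2^{-j}e^{2\Lambda}.$$
Since $\sum_i|w_i|\le2$, the degrees $j>k$ contribute at most $2^{1-k}e^{2\Lambda}$ in absolute value to $\sum_iw_i\mathbb E_i^\pi r_i(x_t)$.

**Low degrees.** We have $\beta_0\cdots\beta_{j-1}=j!\,p^j$ and $j!\binom tj\le T^j$. Lemma 2 therefore gives
$$\big|\mathbb E_0\langle w^g\odot\Phi_t^j,r(x_t)\rangle\big|\le\mathbb E_0\|w^g\odot\Phi_t^j\|_{(0)}\le(pT)^{j/2}\|w^g\|_{(j)}.$$

**Summing over time.** For $t\ge T$, the quantity $\sum_iw_i\mathbb E_i^\pi r_i(x_t)$ is a difference of two numbers in $[0,1]$. Summing over all $t$ with weights $(1-\gamma)\gamma^t$ yields
$$\sup_\pi\Big|\sum_iw_iJ_i(\pi)\Big|\le\gamma^T+2^{1-k}e^{2\Lambda}+\sum_{j=0}^k(pT)^{j/2}\sum_g\|w^g\|_{(j)}.\tag{4}$$
This holds for every realization of the sample.

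**Sampling error.** Let $\nu_g$ be the fraction of agents in group $g$, and put $Y_l=\mathbf e_{i_l}\mathbf 1\{i_l\in g\}$. Then $w^g=\frac1m\sum_l(Y_l-\mathbb EY_l)$. Apply Lemma 1(i) $m$ times, and use $\mathbb E\|Y-\mathbb EY\|^2\le4\mathbb E\|Y\|^2$ together with (2). This gives
$$\mathbb E\|w^g\|_{(j)}^2\le\frac{4(j+1)p\,\nu_g\,e^{2j+2}\kappa^{2j}}{m}.$$
Take expectations in (4). Jensen's inequality and $\sum_g\sqrt{\nu_g}\le\sqrt G$ give the stated bound. ∎

### Proof of Theorem 1

Let $\bar J=\frac1m\sum_lJ_{i_l}$, and let $\hat J$ be the same average computed with the kernels $\hat P_l$. Then
$$J^*-J(\hat\pi)\le2\sup_\pi|J-\bar J|+2\sup_\pi|\bar J-\hat J|+\Big(\sup_\pi\hat J(\pi)-\hat J(\hat\pi)\Big).\tag{5}$$

**Agent sampling.** With the stated parameters, each of the three terms in Proposition 1 is at most $\epsilon/12$. For the second term, use $e^2<8$. The first term of (5) thus has expectation at most $\epsilon/2$.

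**Kernel estimation.** Let $\tau_l=\max_x\mathrm{TV}(\hat P_l(\cdot\mid x),P_{i_l}(\cdot\mid x))$. Under any policy, the two trajectories can be coupled to agree for $t$ steps with probability at least $1-t\tau_l$. Their returns therefore differ by at most $H\tau_l$.

The variable $\tau_l$ is a maximum of $n2^{|S|}$ centered empirical frequencies, one for each $x$ and each subset of $S$. Each is sub-Gaussian with variance proxy $1/(4M)$. Hence
$$\mathbb E\tau_l\le\sqrt{\frac{|S|+\ln n}{2M}}\le\frac{\epsilon}{8H}.$$
The second term of (5) has expectation at most $\epsilon/4$.

**Planning.** By induction, $v_{h,l}(s,b)\in[0,1]$ is the $h$-step return under $\hat P_l$ of the output policy started at $(h,s,b)$. Write $v_h(s,b)$ for the vector of these returns. For $u\in\mathbb R_+^m$, let $W_h(u,s)$ be the largest $u$-weighted sum of $h$-step returns from $s$, over all policies. Put $\eta=m/K$. We claim that
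$$\max_{b\in\mathcal B}\langle u,v_h(s,b)\rangle\ge W_h(u,s)-h\eta\|u\|_1.\tag{6}$$

This is clear for $h=0$. For $h\ge1$, conditioning on the first transition gives
$$W_h(u,s)=\max_a\Big\{(1-\gamma)\sum_lu_lr_{i_l}(s,a)+\gamma\sum_{s'}W_{h-1}\big(u\odot\hat P(s'\mid s,a),s'\big)\Big\}.$$
For $b\in\mathcal B$, the $\ell_1$ norms of the vectors $b\odot\hat P(s'\mid s,a)$ sum to one over $s'$. The actor update and (6) at $h-1$ thus imply
$$\langle b,v_h(s,b)\rangle\ge W_h(b,s)-(h-1)\eta.$$
Every probability vector $u$ is within $\ell_1$ distance $\eta$ of some $b\in\mathcal B$. For that $b$, we have $|\langle u-b,v\rangle|\le\eta/2$ for all $v\in[0,1]^m$. Replacing the weights $b$ by $u$ therefore changes each side by at most $\eta/2$. This proves (6) for probability vectors, and homogeneity gives the general case.

Apply (6) with $h=T$ and uniform $u$. The last term of (5) is at most $\gamma^T+T\eta\le\epsilon/12+\epsilon/6=\epsilon/4$. The three bounds add up to $\epsilon$.

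The backward pass takes $O(Tn|S|m|\mathcal B|^2)$ operations, and $|\mathcal B|\le(K+1)^m$. This gives the stated cost. ∎

### Proof of Theorem 2

Put $\Delta_i=P_i-U\ge0$. We compare two ways of marking a transition $z=(x,s')$ in environment $i$. Their probabilities, given $x$, are as follows.

| Process | $z$, unmarked | $z$, marked |
|---|---|---|
| ideal | $U(z)$ | $\Delta_i(z)$ |
| real | $(1-q(z))P_i(z)$ | $q(z)P_i(z)$ |

In both processes the next state has law $P_i(\cdot\mid x)$. The real marks are the coins that $\hat\pi$ tosses.

For a policy that sees the marks, let $\tilde J(\pi)$ be its average return in the ideal process. A policy may ignore the marks, so $\sup_\pi\tilde J(\pi)\ge J^*$.

**Imitating the marks.** The two rows agree when $q(z)\in\{0,1\}$. Otherwise put $\omega=1-\underline P(z)/\overline P(z)$. Then $q(z)=L\omega$ and $\omega<1/2$, so $P_i(z)\ge\overline P(z)/2$. The contribution of $z$ to $\chi^2(\text{ideal}\,\|\,\text{real})$ is
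$$\frac{(1-q)(\overline P-P_i)^2}{qP_i}\le\frac{\omega^2\overline P^2}{L\omega\overline P/2}=\frac{2(\overline P-\underline P)}L .$$
The Kullback–Leibler divergence of one step is therefore at most $2\zeta/L$.

By the chain rule and Pinsker's inequality, the laws of the first $t$ marked transitions are within total variation $\sqrt{t\zeta/L}$ under any policy. Average over $t$ with weights $(1-\gamma)\gamma^t$ and apply Jensen's inequality. This gives
$$J(\hat\pi)\ge\tilde J(\hat\pi)-\sqrt{\mu/L}\ge\tilde J(\hat\pi)-\epsilon/4.\tag{7}$$

**Truncation.** Let $F(\pi)$ be the part of $\tilde J(\pi)$ earned at times $t<T$ at which at most $B$ marks have occurred.

Given any history, the next ideal transition is marked with probability at most $\rho=\min\{1,L\zeta\}$, because $\Delta_i\le q\overline P\le L(\overline P-\underline P)$. So the waiting time $W$ for the next mark satisfies
$$\mathbb E[\gamma^W\mid\text{past}]\le\frac{\gamma\rho}{1-\gamma+\gamma\rho}\le\frac{L\mu}{1+L\mu}.$$
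The expected return after mark $B+1$ is thus at most $e^{-B/(1+L\mu)}\le\epsilon/4$. Since also $\gamma^T\le\epsilon/4$,
$$F(\pi)\le\tilde J(\pi)\le F(\pi)+\epsilon/2.\tag{8}$$

**Linearity.** The ideal probability of a marked history is a product of three kinds of factors: the policy's action probabilities, a factor $U(z)$ for each unmarked transition, and a factor $\Delta_i(z)$ for each marked one. Only the last kind depends on $i$. By (1),
$$F(\pi)=\sum_{(\mathbf z,x)\in\mathcal I}c^\pi(\mathbf z,x)\,R(\mathbf z,x).$$
Here $c^\pi(\mathbf z,x)\ge0$ is a sum over histories of length $t<T$ that end in $x$ and have marked list $\mathbf z$. Each history contributes $(1-\gamma)\gamma^t$ times its factors of the first two kinds.

Fix $t$ and a set of $j$ marked times. Summing over next states contributes at most $1$ at an unmarked time and at most $|S|$ at a marked time. Since $\sum_t(1-\gamma)\gamma^t\binom tj=(\gamma H)^j$,
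$$\sum_{\mathbf z,x}c^\pi(\mathbf z,x)\le\sum_{j=0}^B(H|S|)^j\le C:=(1+H|S|)^B.$$

Define $\hat F$ by replacing $R$ with $\hat R$. Then $|\hat F(\pi)-F(\pi)|\le C\|\hat R-R\|_\infty$ for every $\pi$. Step 3 of Algorithm 2 is backward induction for $\hat F$. Its transition weights are nonnegative, so $\hat\pi$ maximizes $\hat F$ over all policies that see the marks. Combining this with (7) and (8) gives
$$J^*-J(\hat\pi)\le3\epsilon/4+2C\|\hat R-R\|_\infty.$$

**Linear speedup.** The probes are independent, each has Euclidean norm at most $|\mathcal I|$, and their average has mean $R$. Hence
$$\mathbb E\|\hat R-R\|_\infty\le\frac{|\mathcal I|}{\sqrt{NM}}\le\frac{\epsilon}{8C},$$
which proves the error bound. A probe uses at most $B+1$ calls, and $|\mathcal I|\le n(1+n|S|)^B$. This gives the stated costs. ∎

### Proof of Theorem 3

We use the inequality $\gamma^\tau\ge1-\tau/H$ for integers $\tau\ge0$.

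In (b) and (c) we construct two cases whose optimal values differ by more than $0.3$. An accurate algorithm distinguishes them with bounded error: run it, simulate its output for $\lceil5H\rceil$ steps in a random environment, and average the discounted return over a constant number of independent repetitions.

**Part (a).** Index the agents by $i\in\{0,1\}^d$ and give each a label $y_i\in\{0,1\}$. Let $\eta=4d/H$. The states are the pairs $(j,c)$ with $0\le j\le d$ and $c\in\{0,1\}$, together with two absorbing states $f_0,f_1$. The initial state is $(0,0)$.

For $j<d$, environment $i$ moves from $(j,c)$ to $(j+1,i_{j+1})$ with probability $\eta$, and otherwise stays. At $(d,c)$, action $a\in\{0,1\}$ leads to $f_a$. The reward for that action, and at every step in $f_a$, is $\mathbf 1\{a=y_i\}$. All other rewards are zero. Assumption 2 holds with $\zeta=2\eta$, so $\mu=8d$.

The time $\tau$ to reach level $d$ has mean $H/4$, and its law does not depend on $i$. By that time the history reveals $i$. Thus $J^*=\mathbb E\gamma^\tau\ge3/4$.

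Draw the labels independently and uniformly. Given everything an algorithm has seen, the label of each unconsulted agent is still uniform. That agent's expected return is therefore $J^*/2$. The expected error is at least $J^*/4\ge3/16$ on average over the labels, and hence for some labeling.

If $y_i=i_1$, a memoryless policy chooses its final action knowing only $i_d$. It earns $J^*/2$, so its error is at least $3/8$.

**Part (b).** We are given subsets $C_a$ of $\{1,\dots,N\}$ and an integer $d$. The gap coverage problem is to distinguish two cases: some $d$ of the sets cover every element, or every $d$ of them cover at most a $0.64$ fraction. Since $0.64>1-1/e$, this problem is NP-hard (Feige 1998). Under Gap-ETH it has no algorithm with running time $f(d)\cdot(\text{input size})^{o(d)}$ (Manurangsi 2020).

Take one environment for each element and one action for each set. Fix $\theta\in(0,1/101]$ and put $H=200d/\theta$. The process starts at $c_1$ and moves as follows.

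- At a choice state $c_j$ with $j\le d$, action $a$ leads to the state $(j,a)$.
- From $(j,a)$, the process moves to $c_{j+1}$ with probability $\theta$. If $i\in C_a$, it moves to a winning state with probability $100\theta$. With the remaining probability it stays.
- The winning state and $c_{d+1}$ are absorbing. The reward is $1$ at the winning state and $0$ elsewhere.

Assumption 2 holds with $\zeta=200\theta$, so $\mu=40000d$.

If $d$ sets form a cover, playing them in order wins with probability at least $100/101$ in every environment. The expected absorption time is at most $d(1+1/\theta)\le H/100$. Hence $J^*\ge100/101-1/100\ge0.98$.

In the other case, run any policy in an auxiliary environment whose element lies in no set. This selects $d$ random sets. Environment $i$ has the same dynamics as the auxiliary one until a set containing $i$ is selected. So $J_i(\pi)$ is at most the probability that the auxiliary selection covers $i$. Averaging over $i$ gives $J^*\le0.64$.

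The choice $1/\theta=(40000d)^{\lceil1/\delta\rceil}$ gives $\mu\le H^\delta$ with $H$ polynomial in $d$, which proves the first claim. The choice $\theta=1/101$ gives $H=O(d)$ and $\mu=\Theta(d)$, which proves the second.

**Part (c).** In a *free game*, two players receive independent uniform questions and answer separately. A given predicate of the questions and answers accepts or rejects. Aaronson et al. (2014) prove that, under ETH, no polynomial-time algorithm distinguishes free games of value $1$ from those of value at most $0.01$.

By duplicating questions, we may take the question sets to be $\{1,\dots,D\}$ and $\{D+1,\dots,2D\}$, with $D\ge2$. Let $\Gamma$ be the answer set. Choose a field $\mathbb F$ of polynomial size with $|\mathbb F|\ge400D|\Gamma|$.

There is one environment for each pair $(g,h)$ of polynomials over $\mathbb F$ of degree less than $12$. Embed the questions $t$ and the pairs $(t,a)$ into $\mathbb F$. In a random environment, $g(t)$ and $h(t,a)$ are then two independent, $12$-wise independent random functions. Put $H=400D$. The process has three stages.

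1. For $t=1,\dots,2D$, the policy gives an answer $a_t\in\Gamma$. The next state shows $t$ and a token in $\mathbb F^2$. With probability $1/D$ the token is *planted* and equals $(g(t),h(t,a_t))$. Otherwise it is uniform. The state does not show which case occurred.
2. The process enters a waiting state. With probability $1/D$ per step, it moves to a state that displays $g$.
3. The policy names a claim $(t,a,y,t',a',y')$ with $t\le D<t'$, and enters an absorbing state that records it. That state pays $1$ if the predicate accepts $(t,t',a,a')$, $y=h(t,a)$ and $y'=h(t',a')$. All other rewards are zero.

An action of the wrong type is read as a fixed default action. The instance has polynomial size, and its kernels are pairwise within total variation $1/D=400/H$.

Suppose the game has value $1$. Answer according to a perfect strategy. After seeing $g$, claim one token from each half whose first entry equals $g(t)$. Both halves contain a planted token with probability at least $(1-1/e)^2>0.399$. Some unplanted token matches $g$ with probability at most $2D/|\mathbb F|\le0.005$. The expected absorption time is at most $4D=H/100$. Thus $J^*\ge0.38$.

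Suppose the game has value at most $0.01$, and fix any policy. Let $Z$ be the set of planted times. Then $\Pr(|Z|\ge12)\le2^{12}/12!<10^{-5}$.

Condition on any $Z$ with $|Z|\le11$. Each planted token evaluates $g$ and $h$ at new points, so every token is uniform given the past. The answers $(a_t)$ therefore have the same law for all such $Z$. Each realization of the answers is a strategy for the game, so it is accepted on at most $0.01D^2$ pairs of questions. Each pair lies in $Z$ with probability $D^{-2}$. Hence the event that $|Z|\le11$ and $Z$ contains an accepted pair has probability at most $0.01$.

If $|Z|\le11$ and $Z$ contains no accepted pair, a paying claim must give the value of $h$ at a point where it was never evaluated. Given $Z$, $g$ and the history, that value is uniform. Therefore
$$J^*\le10^{-5}+0.01+1/|\mathbb F|\le0.02 .$$
An accurate polynomial-time algorithm would distinguish the two cases, contradicting ETH. ∎
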